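# IDENTIFYING A SHARED OPERATOR ONE EQUATION AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A symbolic regression search can learn a function missing from its library by sharing one trainable operator among several laws. Anonymous (2026) proved that, under a tangent separation condition, every shortest description of the laws uses the true operator up to equivalence, for almost every value of the true parameters. That proof reduces the laws to finitely many evaluations, builds auxiliary manifolds, computes the rank of a projection and then invokes Sard's theorem. We replace all four stages by one induction with two cases. The induction examines a single scalar residual, and its tools are Taylor's formula and the implicit function theorem for one equation. It gives the full theorem and removes a continuity hypothesis. We also prove the accompanying local theorem, without one of its rank hypotheses, and the corollary that several laws can determine an operator that no single law determines.

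## 1 INTRODUCTION

> *"It is an error to believe that rigor in the proof is the enemy of simplicity."* Hilbert (1902), *Mathematical Problems*

Symbolic regression looks for short formulas that reproduce given laws. Anonymous (2026), which we call the source paper, lets all the formulas call one learnable operator $\varphi_\theta$. An exact fit need not recover the intended function, because rival formulas may express the same laws with another operator. The main theorem of the source paper, its Theorem 2, excludes these rivals for almost every truth. Its hypothesis is that, wherever a wrong description fits, some first-order change of the true laws cannot be copied by that description. In this paper, we prove the theorem directly from calculus.

Why should a condition on first derivatives exclude distant rivals? The source paper obtains this from Sard's theorem (Sard, 1942), and its argument consists of constructing maps to which that theorem applies. We use two immediate properties of the separation condition instead. First, it forces the residual of one law at one input to have a nonzero derivative in one true parameter. Second, it remains true when the rival loses a parameter, since a rival with less freedom can copy fewer changes. These properties allow an induction on the number of rival parameters.

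Section 2 explains the arguments, and Appendix A gives complete statements and proofs. The whole proof of the main theorem is in Appendix A.3, which depends only on the definitions in Appendix A.1. The theorems and the corollary keep their numbers from the source paper.

## 2 WHY IS ONE EQUATION ENOUGH?

Write $u$ for the true parameters and $v\in\mathbb R^d$ for those of a rival. Each law and each input give a residual $r(u,v)$, the true value minus the rival's value.

**Local identification (Theorem 1).** Suppose that exact fits with wrong operators approach the truth. Compare each with an exact fit that has the nearest correct operator and, for that operator, the nearest constants. The differences have a limiting direction that no law detects. By the choice of nearest points, this direction is also perpendicular to every undetected change, which is impossible.

**Generic global recovery (Theorem 2).** Take a residual $r$ with a nonzero derivative in $u$. At a point where all $v$-derivatives of $r$ up to order $d$ vanish, rounding $v$ to a grid of spacing $\varepsilon$ changes $r$ by $O(\varepsilon^{d+1})$. Then $u$ lies in one of $O(\varepsilon^{-d})$ slabs of thickness $O(\varepsilon^{d+1})$, whose total volume tends to zero. At any other point, some derivative of $r$ provides an equation that can be solved for a coordinate of $v$. Substituting the solution lowers $d$ by one.

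For example, $r=u-v_1^2-v_2^2$ has a zero at the origin where $v$ cannot follow a change of $u$ to first order. The equation $\partial r/\partial v_2=0$ holds there and eliminates $v_2$. This leaves $u-v_1^2$ with $d=1$, and the slab estimate applies.

**Several laws can be necessary (Corollary 3).** The same induction, applied to the residuals of one law, shows that the true formula of that law is almost always a shortest one. The two theorems then give ambiguity for each law and identification for the collection.

Table 1: The new proof of Theorem 2 has two steps, where the earlier proof has five once Sard's theorem is expanded as in Milnor (1965).

| Step | Earlier proof | This proof |
|---|---|---|
| Choose dense sets of inputs, then finitely many evaluations injective on a sum of tangent spaces | needed | absent |
| Select independent Jacobian rows, form manifolds and compute the rank of their projections | needed | absent |
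| At critical points of positive rank, change coordinates and induct on slices of the target | inside Sard's theorem | absent |
| Restrict to a hypersurface on which a derivative vanishes | inside Sard's theorem | proved directly |
| Apply Taylor's formula on a grid | inside Sard's theorem | proved directly |

## 3 RELATED WORK

**Identification.** The problem, the separation condition and the three results are due to Anonymous (2026), whose proofs are the only earlier ones we know. We keep that paper's count of rival skeletons, its argument for the second part of Theorem 1, and its way of combining the theorems in Corollary 3. Passing to a limit of normalized differences is a classical route to local identification (Rothenberg, 1971). Lemma A is a standard step in the proof of the constant-rank theorem (Abraham et al., 1988).

**Proofs of Sard's theorem.** The division into flat points and points on hypersurfaces goes back to Morse (1939) and Sard (1942). Our closest model is Pontryagin's proof as presented by Milnor (1965). That proof has a further step for critical points of positive rank, as do the proofs under weaker regularity by Figalli (2008) and Azagra et al. (2015). The combination of a grid with a bound on small values also appears in the usual proof of the lemma of Bulinskaya (1961) on random processes. Our contribution is to run the induction on the separation condition itself, differentiating one residual in the rival parameters only. This removes both the rank step and the reduction to Sard's theorem.

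**Generic transversality.** Ichiki (2018) studies families whose total map need not be transverse and, like the source paper, selects independent rows of the Jacobian. Bernard & Mandorino (2012) follow a suggestion of Gromov to avoid Sard's theorem in cases of Thom's transversality theorem. They use an evaluation map on jets that is a submersion, which the present hypotheses do not provide.

## 4 CONCLUSION

Generic recovery of a shared operator follows from one alternative: either a residual confines the truth to thin slabs, or a rival parameter can be eliminated. The formal verification reported in the source paper assumes Sard's theorem and the constant-rank theorem as axioms. The proofs here invoke neither.

The limitations of the original results remain. The laws must be known exactly, the operator family must be smooth, and separation must be checked for the library at hand.

## AI USE STATEMENT

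This paper and its proofs were written by an AI system. The proofs have not been checked in a proof assistant.

## A PROOFS OF THE IDENTIFICATION RESULTS

### A.1 PROBLEM AND NOTATION

Fix a finite library of primitives, finitely many input variables for each of $m$ laws, and one learned symbol $\varphi_\theta$, with $\theta$ in an open subset of $\mathbb R^p$. A *skeleton tuple* $\mathbf T=(T_1,\dots,T_m)$ consists of finite expression trees in these symbols whose constant leaves have no values yet. Its size is its total number of nodes. Only finitely many skeleton tuples have size below a given bound.

The parameters of $\mathbf T$ are one vector $\theta$, used by all the trees, and a vector $c_i$ of constants for each $T_i$. A *description* of laws $f_i:\Omega_i\to\mathbb R$ is a skeleton tuple with parameter values for which each $T_i$ is defined and equal to $f_i$ throughout $\Omega_i$.

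Fix any equivalence relation $\sim$ on operators. The source paper's working choice is agreement on a fixed domain up to output scale, output offset and allowed permutations of the arguments. *Null* and *almost every* refer to Lebesgue measure.

### A.2 COMPARING NEARBY EXACT FITS

Fix a skeleton tuple and true parameters $u_*=(\theta_*,c_*)$, where $c=(c_1,\dots,c_m)$. Let $\mathsf L_i(\theta,c_i)$ be the function computed by $T_i$. Assume that $\mathsf L_i$ is $C^1$ near the truth as a map into a Banach space of functions on $\Omega_i$. Put $\mathsf L=(\mathsf L_1,\dots,\mathsf L_m)$ and

$$N_i=\{a\in\mathbb R^p:\ D\mathsf L_i(\theta_*,c_{i*})(a,b_i)=0\text{ for some }b_i\}.$$

Assume that $Q_*=\{\theta:\varphi_\theta\sim\varphi_{\theta_*}\}$ is an embedded $C^1$ submanifold near $\theta_*$, and let $G$ be its tangent space there.

**Lemma A (Curves in a level set).** *Let $f$ be a $C^1$ map from an open subset of a Euclidean space into a Banach space, with $Df$ of constant rank $\rho$. Each $w\in\ker Df(z)$ is the velocity at $z$ of a $C^1$ curve on which $f$ is constant.*

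*Proof.* Choose a continuous linear map $\Lambda$ into $\mathbb R^\rho$ that is injective on $\operatorname{im}Df(z)$. Near $z$, the derivative of $\Lambda f$ is onto, so the inclusion $\ker Df\subseteq\ker D(\Lambda f)$ is an equality by dimension. The implicit function theorem gives a curve through $z$ with velocity $w$ on which $\Lambda f$ is constant. Its velocity stays in $\ker Df$, so $f$ is constant on it too. □

**Theorem 1 (Local identification).** *Suppose that each $D_{c_i}\mathsf L_i$ has constant rank near the truth and that $\bigcap_iN_i=G$. Suppose also that, for $\theta\in Q_*$ near $\theta_*$, there are constants $s(\theta)$ with $\mathsf L(\theta,s(\theta))=\mathsf L(u_*)$ and $s(\theta)\to c_*$ as $\theta\to\theta_*$. Then every solution of $\mathsf L(\theta,c)=\mathsf L(u_*)$ close enough to $u_*$ has $\theta\in Q_*$.*

*If moreover $D\mathsf L_i$ has constant rank near the truth and $N_i\supsetneq G$, then law $i$ alone has a curve of exact fits through the truth whose other points have operators inequivalent to $\varphi_{\theta_*}$.*

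*Proof.* Suppose that solutions $(\theta_k,c_k)\to u_*$ have $\theta_k\notin Q_*$. Let $\theta_k'$ be a point of $Q_*$ nearest to $\theta_k$. Let $c_k'$ be a solution of $\mathsf L(\theta_k',c)=\mathsf L(u_*)$ nearest to $c_k$. The two sets over which we minimize are closed in fixed neighborhoods of $\theta_*$ and $c_*$, and they contain $\theta_*$ and $s(\theta_k')$ respectively. Hence these points exist for large $k$, and $(\theta_k',c_k')\to u_*$.

The derivative $D_c\mathsf L$ is block diagonal, so it has constant rank. Differentiating squared distance along curves in $Q_*$, and along the curves of Lemma A for $\mathsf L(\theta_k',\cdot)$, gives

$$\theta_k-\theta_k'\perp T_{\theta_k'}Q_*,\qquad c_k-c_k'\perp\ker D_c\mathsf L(\theta_k',c_k').$$

The vector $\delta_k=(\theta_k-\theta_k',\,c_k-c_k')$ is nonzero. Along a subsequence, $\delta_k/|\delta_k|$ tends to a unit vector $(a,b)$. Tangent spaces of a $C^1$ manifold and kernels of constant dimension vary continuously, so $a\perp G$ and $b\perp\ker D_c\mathsf L(u_*)$.

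Both points are exact fits and $\mathsf L$ is $C^1$, so $0=D\mathsf L(u_*)\delta_k+o(|\delta_k|)$. Thus $D\mathsf L(u_*)(a,b)=0$. This puts $a$ in $\bigcap_iN_i=G$, so $a=0$. It then puts $b$ in $\ker D_c\mathsf L(u_*)$, so $b=0$, a contradiction.

For the second part, take $a\in N_i\setminus G$ and a corresponding $b_i$. Lemma A gives a curve $(\theta(t),c_i(t))$ of exact fits of law $i$ with initial velocity $(a,b_i)$. If $\theta(t)\in Q_*$ for arbitrarily small $t\ne0$, then $a\in G$. So a short enough piece of the curve has the stated property. □

### A.3 ELIMINATING RIVAL PARAMETERS

Assume that the primitives and $(\theta,z)\mapsto\varphi_\theta(z)$ are $C^\infty$ on open domains. By composition, the value of a tree at one fixed input is a $C^\infty$ function of the parameters, and the set of parameters where it is defined is open.

Let the true skeleton tuple have size $B$, and let its laws $\mathsf L_*(u)$ be defined for all parameters $u$ in an open set $W\subseteq\mathbb R^n$. A *rival* is any skeleton tuple $\mathbf T$ of size at most $B$, including the true one. Write $v\in\mathbb R^d$ for its parameters and $\mathsf L_{\mathbf T}(v)$ for its laws.

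A *match* is a pair $(u,v)$ with $\mathsf L_{\mathbf T}(v)=\mathsf L_*(u)$ at every input of every law. It is *bad* if $\mathbf T$ has size less than $B$ or if the two operators are inequivalent. In this subsection, parameter derivatives of laws are taken separately at each input.

**Theorem 2 (Generic global recovery).** *Suppose that every bad match of every rival satisfies*

$$\operatorname{im}D\mathsf L_*(u)\not\subseteq\operatorname{im}D\mathsf L_{\mathbf T}(v).\tag{1}$$

*Then, for almost every $u\in W$, the shortest descriptions of $\mathsf L_*(u)$ have size $B$, and all of them use an operator equivalent to the true one.*

The next lemma states (1) in a form that survives substitution.

**Lemma B (Obstructed solutions are rare).** *Let $\mathcal R$ be any family of real $C^\infty$ functions of $(u,v)$, each defined on its own open subset of $\mathbb R^n\times\mathbb R^d$. Call a common zero $z$ of $\mathcal R$ obstructed if, for some $a\in\mathbb R^n$, the system*

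$$Dr(z)(a,b)=0\quad\text{for all }r\in\mathcal R\tag{2}$$

*has no solution $b\in\mathbb R^d$. Then the $u$-coordinates of the obstructed zeros form a null set.*

*Proof.* We use induction on $d$. At an obstructed zero, $b=0$ does not solve (2), so $\partial r/\partial u_j\neq0$ for some $r\in\mathcal R$ and some $j$. The zero is therefore interior to a closed cube $K=K_u\times K_v$ in the domain of $r$ on which $|\partial r/\partial u_j|\ge\kappa>0$. Since Euclidean space has a countable base, countably many such cubes cover the obstructed zeros. It suffices to treat one cube, with its $r$, $j$ and $\kappa$. Call an obstructed zero in $K$ *flat* if all $v$-derivatives of $r$ of order at most $d$ vanish there.

*Flat zeros.* Cut $K_v$ into $M^d$ equal cubes. If $(u,v)$ is flat and $q$ is the center of a small cube containing $v$, Taylor's formula in $v$ gives

$$|r(u,q)|\le CM^{-d-1},\tag{3}$$

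where $C$ depends only on $r$ and $K$. For fixed $q$, consider the closed set of $u\in K_u$ satisfying (3). By the mean value theorem, it meets each line parallel to the $u_j$-axis in length at most $2C\kappa^{-1}M^{-d-1}$. Its volume is thus $O(M^{-d-1})$, uniformly in $q$. The $M^d$ such sets contain the $u$-coordinates of all flat zeros and have total volume $O(1/M)$, which tends to zero. When $d=0$ every obstructed zero is flat, so this also starts the induction.

*Other zeros.* At such a point, take a nonzero $v$-derivative of $r$ of least order. That order is between $1$ and $d$. Write the derivative as $\partial g/\partial v_k$, where $g$ is a $v$-derivative of $r$ of one lower order, possibly $r$ itself. The point then lies in

$$\{g=0,\ \partial g/\partial v_k\ne0\}.$$

There are finitely many of these sets. By the implicit function theorem, each is covered by countably many smooth graphs on which $v_k$ is a function of the remaining coordinates. Parametrize one such graph by $\Psi(u,v')=(u,\psi(u,v'))$, with $(u,v')$ in an open subset of $\mathbb R^n\times\mathbb R^{d-1}$.

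If $\Psi(y)$ is an obstructed zero of $\mathcal R$, then $y$ is an obstructed zero of $\{f\circ\Psi:f\in\mathcal R\}$, with the same $a$. Indeed, by the chain rule, a solution $b'$ of the new system would give the solution $b=D\psi(y)(a,b')$ of (2). Since $\Psi$ leaves $u$ unchanged, the induction hypothesis shows that each graph contributes a null set. □

*Proof of Theorem 2.* For a rival $\mathbf T$, let $\mathcal R$ consist of the residuals

$$r_{i,x}(u,v)=\mathsf L_{*,i}(u)(x)-\mathsf L_{\mathbf T,i}(v)(x)\qquad(1\le i\le m,\ x\in\Omega_i).$$

Their common zeros are the matches, and (2) reads $D\mathsf L_*(u)a=D\mathsf L_{\mathbf T}(v)b$. So (1) says that every bad match is obstructed. There are finitely many rivals, and Lemma B shows that almost every $u$ has no bad match with any of them. For such $u$, the true description is a shortest one, and every description of the same size has an equivalent operator. □

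### A.4 WHEN ONE LAW IS NOT ENOUGH

**Corollary 3 (Ambiguous laws that jointly identify the operator).** *Assume the hypotheses of Theorem 2. Assume those of both parts of Theorem 1 at every $u\in W$ and for every law. For each $i$, suppose that one of the following holds.*

1. *The true tree has minimum size for law $i$ throughout $W$.*
2. *Every match of law $i$ by a smaller tree satisfies (1) for that law alone.*

*Then, for almost every $u\in W$, each law has shortest descriptions with inequivalent operators, and every shortest joint description has an operator equivalent to the true one.*

*Proof.* In case 2, apply Lemma B to the residuals of law $i$ against each smaller tree, regarding them as functions of the full vector $u$ and that tree's parameters. In either case, the true tree has minimum size for law $i$ at almost every $u$. The second part of Theorem 1 gives exact fits with the same tree and inequivalent operators, and these are shortest descriptions as well. The joint assertion is Theorem 2. □

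### A.5 SCOPE OF THE PROOFS

**Weaker hypotheses.** For Theorem 2, the source paper also assumes that parameter derivatives are continuous in the inputs. Our proof uses no structure on $\Omega_i$, which may be any set. As in the source paper, the parameters at which a rival is defined on all inputs need not form an open set. For Theorem 1, the source paper also assumes that $D\mathsf L$ has constant rank and that $s$ is $C^1$. Neither is used above. Each statement here therefore implies its counterpart there.

**Sard's theorem as a consequence.** For a $C^\infty$ map $H$ from an open subset of $\mathbb R^d$ to $\mathbb R^n$, take the residuals $r_j=u_j-H_j(v)$. The $u$-coordinates of the obstructed zeros are exactly the critical values of $H$. Thus the two cases of Lemma B also prove the smooth form of Sard's theorem, which the earlier proof had to cite. They do not give that theorem's sharp finite order of differentiability, which Theorem 2 does not require.
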